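\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{enumitem}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ind}{\mathcal I}
\newcommand{\Faces}{\mathscr F}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\indic}{\mathbf I}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\ind}{\operatorname{ind}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Pareto capacity with $n$ constrained and $m$ free coordinates\\
is $(n+2m-1)2^{n-1}+1$ for $1\leq n\leq m+3$}
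\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $K\subseteq\R^d$ be a polyhedral cone with dual cone $K^*$. A real number $\lambda$ is a $K$-eigenvalue of $A\in\R^{d\times d}$ when some $x\neq0$ satisfies
$$
K\ni x\perp Ax-\lambda x\in K^*.
$$
For $K=\R_+^n\times\R^m$ and $1\leq n\leq m+3$, we show that the largest possible number of distinct $K$-eigenvalues is exactly $(n+2m-1)2^{n-1}+1$. No other cone defined by $n$ linear inequalities in $\R^{n+m}$ gives more. For $m=0$, the formula returns the Pareto capacities $1,3,9$, and Adly's value $23$ in order four is its first failure. The upper bound comes from an inequality valid for all real matrices and all polyhedral cones other than subspaces. It rests on a signed fixed point count and on a multiplicity for degenerate eigenvalues. Equality is obtained from rank-one perturbations of triangular matrices. For $m\geq1$ and $1\leq n\leq m+2$, the same number is also the exact maximum of the number of ordinary Pareto eigenvalues, in order $n+m$, produced by supports containing $m$ prescribed indices.
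\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $K\subseteq\R^d$ be a polyhedral convex cone, and let $K^*$ be the set of vectors having nonnegative inner product with every point of $K$. For $A\in\R^{d\times d}$, we write $\sigma(A,K)$ for the set of real numbers $\lambda$ such that the system
\begin{equation}
\label{eq:problem}
x\in K\setminus\{0\},
\qquad
Ax-\lambda x\in K^*,
\qquad
\langle x,Ax-\lambda x\rangle=0
\end{equation}
has a solution. These numbers are the $K$-eigenvalues of $A$. Our main concern is the cone
$$
K_{n,m}:=\R_+^n\times\R^m,
\qquad n\geq1,\quad m\geq0,
$$
and its capacity
$$
c_{n,m}:=\max_{A\in\R^{(n+m)\times(n+m)}}|\sigma(A,K_{n,m})|.
$$
For $m=0$, system \eqref{eq:problem} is the Pareto eigenvalue problem, and $c_{n,0}$ is the Pareto capacity $c_n$. For $m\geq1$, it is the mixed, or partially constrained, problem \cite{AdlySeeger2011}. The mixed form arises in the stability analysis of frictional contact, where only some degrees of freedom are constrained \cite{PintoEtAl2004}.

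Each $K$-eigenvalue is an ordinary eigenvalue of the compression of $A$ to the span of a face. This reduction is due to Seeger \cite{Seeger1999} for the orthant and to Seeger and Torki \cite{SeegerTorki2003} for polyhedral cones. If $\Faces$ denotes the set of nonempty faces of $K$, including $K$ itself, it gives
\begin{equation}
\label{eq:root-count}
|\sigma(A,K)|\leq\sum_{F\in\Faces}\dim F.
\end{equation}
The difficulty is to decide how many of these candidates can satisfy the sign conditions simultaneously.

For the orthant, exact answers have been obtained one order at a time:
$$
c_1=1,\qquad c_2=3,\qquad c_3=9,\qquad c_4=23.
$$
The third value is due to Baillon and Seeger \cite{BaillonSeeger2021}, whose results also give $c_4\leq26$. Adly classified the extremal support profiles in order three \cite{Adly2026a} and used them to prove $c_4=23$ \cite{Adly2026b}. In arbitrary order, Seeger and Vicente-P\'erez \cite{SeegerVicente2011} constructed matrices with $3(2^{n-1}-1)$ Pareto eigenvalues. Regular eigenvalues were introduced in \cite{BaillonSeeger2020}, and Kielstra \cite{Kielstra2023} showed that they suffice to reach $c_4$. We are not aware of an earlier exact formula for $c_{n,m}$ in a range where $n$ is unbounded.

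Our main result gives such a formula. Put
$$
U_{n,m}:=(n+2m-1)2^{n-1}+1.
$$

\begin{theorem}
\label{thm:main}
Let $m\geq0$ and $1\leq n\leq m+3$. Then
$$
c_{n,m}=U_{n,m}.
$$
The maximum is attained on a nonempty open set of matrices whose $K_{n,m}$-eigenvalues are all regular. Moreover, $U_{n,m}$ is the maximum of $|\sigma(A,K)|$ over all matrices $A$ and all cones $K\subseteq\R^{n+m}$ defined by $n$ homogeneous linear inequalities.
\end{theorem}

For example, $c_{4,1}=41$ and $c_{5,2}=129$. For $m=0$, the theorem contains the values of $c_1,c_2,c_3$, and its range is optimal because $c_4=23<25=U_{4,0}$. The last assertion also covers pencils $A-\lambda B$ with $B$ symmetric positive definite, through the substitution $x\mapsto B^{1/2}x$.

The upper bound needs no relation between $n$ and $m$. It follows from an improvement of \eqref{eq:root-count} for general polyhedral cones.

\begin{theorem}
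\label{thm:faces}
Let $K\subseteq\R^d$ be a polyhedral cone which is not a linear subspace. Every $A\in\R^{d\times d}$ satisfies
$$
|\sigma(A,K)|\leq U(K):=\sum_{F\in\Faces}\dim F-\frac{|\Faces|}{2}+1.
$$
\end{theorem}

The construction also gives an exact result for the orthant itself.

\begin{theorem}
\label{thm:pareto}
Let $m\geq1$ and $1\leq n\leq m+2$, and fix a set $I\subseteq\{1,\ldots,n+m\}$ of size $m$. Among real matrices of order $n+m$, the maximum number of distinct Pareto eigenvalues having an eigenvector whose support contains $I$ is $U_{n,m}$.
\end{theorem}

The argument has three parts. We start from the fixed point method of \cite{Adly2026b}, where the local indices of generic matrices are summed modulo two. We compute their signs and attach the same signs to the real candidates that are rejected. Euler's relation then fixes the signed number of rejected candidates, and gives an exact formula for $U(K)-|\sigma(A,K)|$ when $A$ is generic.

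A degenerate matrix may lose eigenvalues under perturbation, so a second argument is needed. We assign to each eigenvalue a multiplicity which can be computed from any nearby generic matrix. Its positivity can therefore be checked with a different perturbation for each eigenvalue. This replaces the simultaneous regularization used in order four in \cite{Adly2026b}.

Finally, we build matrices for which every candidate above a fixed threshold satisfies all the sign conditions. Their count reduces to the real roots of the polynomials $P(z)+z^kQ(z)$, where $k$ counts positive constrained coordinates. A single pair $P,Q$ of degree $m$ supplies the required roots for all $k\leq m+2$.

Section~\ref{sec:faces} sets up productions on faces and generic matrices. Section~\ref{sec:index} contains the signed count, and Section~\ref{sec:arbitrary} proves Theorem~\ref{thm:faces}. The matrices are constructed in Section~\ref{sec:construction}. Theorems~\ref{thm:main} and~\ref{thm:pareto} are proved in Section~\ref{sec:proofs}. Section~\ref{sec:outside} gives estimates outside the range $n\leq m+3$.

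\section{Faces, regularity, and facial simplicity}
\label{sec:faces}

Unless stated otherwise, $K\subseteq\R^d$ is a polyhedral cone which is not a subspace. For $F\in\Faces$, let $V_F$ be its linear span, $\ri F$ its relative interior, and $\pi_F$ the orthogonal projection onto $V_F$. Put
$$
A_F:=\pi_FA|_{V_F},
\qquad
\chi_F^A(t):=\det(t\Id-A_F),
$$
with $\chi_F^A=1$ if $F=\{0\}$. Vector norms are Euclidean and matrix norms are the induced ones. We write $\Ind_n=\{1,\ldots,n\}$, and $\indic_{\{\cdot\}}$ is an indicator.

We use the following standard facts \cite{Ziegler1995}. The sets $\ri F$ partition $K$. The faces are exactly the sets $K\cap w^\perp$ with $w\in K^*$, and $F=K\cap V_F$. Since $K$ is not a subspace, Euler's relation reads
\begin{equation}
\label{eq:euler}
\sum_{F\in\Faces}(-1)^{\dim F}=0.
\end{equation}
In particular, $|\Faces|$ is even and $U(K)$ is an integer.

\subsection{Productions on faces}

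We adapt the terminology of \cite{Adly2026b} from supports to faces.

\begin{definition}
A face $F$ produces $\lambda\in\R$ through $x$ if
$$
x\in\ri F,\qquad x\neq0,\qquad w:=Ax-\lambda x\in K^*\cap F^\perp.
$$
We call $w$ the slack. The production is strict if $K\cap w^\perp=F$. It is regular if it is strict and $\lambda$ is a simple root of $\chi_F^A$. A $K$-eigenvalue is regular if it has a regular production.
\end{definition}

A vector of $K^*$ orthogonal to a point of $\ri F$ is orthogonal to all of $F$. Hence $\sigma(A,K)$ is the set of values produced by the faces, and each production satisfies $A_Fx=\lambda x$.

The faces of $K_{n,m}$ are indexed by the subsets $J\subseteq\Ind_n$, the empty set included:
$$
F_J=\{(x,\xi)\in K_{n,m}:x_j=0\text{ for }j\notin J\}.
$$
We abbreviate $F_J$ to $J$ in subscripts. A strict production on $F_J$ is an eigenvector of $A_J$ with $x_j>0$ for $j\in J$ and positive slack in the rows $j\in\Ind_n\setminus J$. Since $\dim F_J=m+|J|$,
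$$
U(K_{n,m})=m2^n+n2^{n-1}-2^{n-1}+1=U_{n,m}.
$$

Strictness is an open condition on the slack.

\begin{lemma}
\label{lem:slack}
Let $w\in K^*$ and $F=K\cap w^\perp$. Every $w'\in F^\perp$ sufficiently close to $w$ belongs to $K^*$ and satisfies $K\cap(w')^\perp=F$.
\end{lemma}

\begin{proof}
Take a finite generating set of $K$. The vector $w'$ is orthogonal to the generators in $F$. Like $w$, it has positive inner product with the others.
\end{proof}

The next statement is a variant of the stability of regular productions \cite[Proposition~3]{BaillonSeeger2020}.

\begin{proposition}
\label{prop:persistence}
Suppose that $F$ produces $\lambda$ strictly through $x$, that $\ker(A_F-\lambda\Id)=\R x$, and that $\chi_F^A$ changes sign at $\lambda$. For every matrix $C$ sufficiently close to $A$, the face $F$ strictly produces a value close to $\lambda$ through a vector close to $x$.
\end{proposition}

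\begin{proof}
The sign change gives real roots $\lambda_C$ of $\chi_F^C$ tending to $\lambda$ as $C\to A$. Corresponding eigenvectors $x_C\in V_F$ of norm $\|x\|$ can accumulate only at $\pm x$. After a choice of signs, $x_C\to x$. Thus $x_C\in\ri F$ for $C$ near $A$, and Lemma~\ref{lem:slack} applies to $Cx_C-\lambda_Cx_C\in F^\perp$.
\end{proof}

\subsection{Facially simple matrices}

Our genericity condition is a version of principal simplicity \cite{Kielstra2023,Adly2026b} which also separates nonreal roots.

\begin{definition}
A matrix $A$ is facially simple if $\prod_{F\in\Faces}\chi_F^A$ has no multiple complex root.
\end{definition}

\begin{proposition}
\label{prop:simple}
The set of facially simple matrices is open and dense. For such a matrix, each $K$-eigenvalue is produced by exactly one face, through exactly one unit vector, and this production is regular.
\end{proposition}

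\begin{proof}
For the first assertion, it suffices to show that the discriminants and pairwise resultants of the nonconstant $\chi_F^A$ are nonzero polynomials in the entries of $A$. This is clear for the discriminants, since $A_F$ can be any endomorphism of $V_F$.

Distinct faces $F,G$ have distinct spans, so we may assume $V_F\not\subseteq V_G$. Choose $v\in V_G^\perp$ with $\pi_Fv\neq0$, and an orthonormal basis of $V_F$ in which $\pi_Fv$ has no zero coordinate. Take $A$ such that $A_F$ is diagonal in this basis, with distinct entries. The compression of $A+svv^\top$ to $V_G$ does not depend on $s$. Each eigenvalue of its compression to $V_F$ has nonzero derivative at $s=0$. The two spectra are therefore disjoint for small $s\neq0$.

Now let $A$ be facially simple, and let $F$ produce $\lambda$ through a unit vector $x$ with slack $w$. No other face can produce $\lambda$. The face $G=K\cap w^\perp$ contains $x$, and $A_Gx=\lambda x$. Hence $G=F$ and the production is regular. The only other possible unit vector is $-x$. If it also solved \eqref{eq:problem}, then $\pm w\in K^*$, so $F=G=K$. From $x\in\ri K$ and $-x\in K$ we would get $0\in\ri K$, and $K$ would be a subspace.
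\end{proof}

\section{Fixed point index and the defect formula}
\label{sec:index}

\subsection{The projected map}

Let $X:=\{x\in K:\|x\|=1\}$. Radial projection identifies $X$ with the compact polyhedron $K\cap\partial[-1,1]^d$. Choose $e\in K$ with $-e\notin K$. The segment from a point of $X$ to $e$ never meets the origin, so $X$ is contractible.

Let $p_K$ be the metric projection onto $K$. It is characterized by
\begin{equation}
\label{eq:projection}
p=p_K(v)
\quad\Longleftrightarrow\quad
K\ni p\perp p-v\in K^*.
\end{equation}
The following map extends the normalized positive-part map of \cite{AdlyRammal2013,Adly2026b}.

\begin{proposition}
\label{prop:map}
For $\gamma>\|A\|$, the formula
$$
\Phi_A(x):=\frac{p_K(\gamma x-Ax)}{\|p_K(\gamma x-Ax)\|}
$$
defines a continuous self-map of $X$. Its fixed points are the unit vectors solving \eqref{eq:problem}, with $\lambda=\langle Ax,x\rangle$.
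\end{proposition}

\begin{proof}
If the projection vanished, then $Ax-\gamma x\in K^*$, contrary to $\langle Ax-\gamma x,x\rangle<0$. A point $x$ is fixed exactly when $p_K(\gamma x-Ax)=\rho x$ for some $\rho>0$. By \eqref{eq:projection}, this is system \eqref{eq:problem} with $\lambda=\gamma-\rho$. Every unit solution of \eqref{eq:problem} has $\lambda=\langle Ax,x\rangle<\gamma$, so none is missed.
\end{proof}

\subsection{Signs and defects}

Let $A$ be facially simple. We call the roots of the polynomials $\chi_F^A$ its facial roots. A real facial root is rejected if it does not belong to $\sigma(A,K)$.

Every real facial root receives a sign, whether it is rejected or not.

\begin{definition}
The sign of a real root $\lambda$ of $\chi_F^A$ is
$$
\varepsilon(\lambda):=\sgn\prod_{\mu\neq\lambda}(\mu-\lambda),
$$
where $\mu$ runs over the other complex roots of $\chi_F^A$. A defect of $A$ is either a rejected root of sign $-1$ or a conjugate pair of nonreal facial roots. The number of defects is denoted by $\delta(A)$.
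\end{definition}

In increasing order, the real roots of $\chi_F^A$ have signs $+1,-1,+1,\ldots$. For the fixed point index and its properties, we refer to \cite[Sections~12 and~16]{GranasDugundji2003}. The reduction to a face in the next proof is the one used in \cite{Adly2026b}.

\begin{lemma}
\label{lem:local-index}
If $A$ is facially simple and $x$ is the fixed point associated with $\lambda\in\sigma(A,K)$, then
$$
\ind(\Phi_A,x)=\varepsilon(\lambda).
$$
\end{lemma}

\begin{proof}
Let $F$ be the producing face and $w$ the slack. Put $B=\gamma\Id-A$ and $\rho=\gamma-\lambda$. For $y$ near $x$, the vector $\pi_FBy$ is close to $\rho x$ and lies in $\ri F$. The vector $\pi_FBy-By\in F^\perp$ is close to $w$ and lies in $K^*$ by Lemma~\ref{lem:slack}. Thus $p_K(By)=\pi_FBy$, and $\Phi_A$ maps a neighborhood of $x$ into $X\cap F$.

By commutativity, the index equals that of the restriction to $X\cap F$. Near $x$, this set coincides with the unit sphere of $V_F$, and the restriction is $y\mapsto B_Fy/\|B_Fy\|$. Its derivative at $x$ is
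$$
D=\rho^{-1}(\Id-xx^\top)B_F
\quad\text{on }V_F\cap x^\perp.
$$
The eigenvalues of $D$ are $(\gamma-\mu)/\rho$, where $\mu$ runs over the other roots of $\chi_F^A$. Hence
$$
\det(\Id-D)=\prod_{\mu\neq\lambda}\frac{\mu-\lambda}{\rho}\neq0,
$$
and the index is the sign of this determinant. If $\dim F=1$, the product is empty and the index is $1$.
\end{proof}

We can now count the spectrum of a generic matrix exactly.

\begin{theorem}
\label{thm:defect}
Every facially simple matrix satisfies
$$
|\sigma(A,K)|=U(K)-2\delta(A).
$$
\end{theorem}

\begin{proof}
Since $X$ is contractible, the Lefschetz-Hopf formula, Proposition~\ref{prop:simple}, and Lemma~\ref{lem:local-index} give
$$
\sum_{\lambda\in\sigma(A,K)}\varepsilon(\lambda)=1.
$$
The signs of all real roots of $\chi_F^A$ add up to $1$ when $\dim F$ is odd, and to $0$ otherwise. By \eqref{eq:euler}, exactly $|\Faces|/2$ faces have odd dimension. If $b_\pm$ is the number of rejected roots of sign $\pm1$, we obtain
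$$
b_+-b_-=\frac{|\Faces|}{2}-1.
$$
Let $q$ be the number of nonreal conjugate pairs. Counting all facial roots gives
$$
\sum_{F\in\Faces}\dim F
=|\sigma(A,K)|+b_++b_-+2q
=|\sigma(A,K)|+\frac{|\Faces|}{2}-1+2(b_-+q).
$$
Finally, $b_-+q=\delta(A)$.
\end{proof}

\section{Extension to arbitrary matrices}
\label{sec:arbitrary}

\subsection{A multiplicity for cone eigenvalues}

Fix an arbitrary matrix $A$. Let $\Sigma\subset\mathbb C$ be the finite set of roots of the polynomials $\chi_F^A$. Choose $r>0$ such that distinct points of $\Sigma$ are more than $3r$ apart. Choose an open ball $\mathcal N$ about $A$, of radius less than $r/2$, such that every root of every $\chi_F^C$, $C\in\mathcal N$, is at distance less than $r/2$ from $\Sigma$. We use a single $\gamma>\|A\|+r$ for all the maps $\Phi_C$.

Let $\lambda\in\sigma(A,K)$, and let $C\in\mathcal N$ be facially simple. Write $g_\lambda(C)$ and $\delta_\lambda(C)$ for the numbers of $K$-eigenvalues and of defects of $C$ in the disc
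$$
D_\lambda:=\{t\in\mathbb C:|t-\lambda|<r\}.
$$
These two numbers may depend on $C$, but one combination does not.

\begin{lemma}
\label{lem:multiplicity}
The integer
$$
\omega(\lambda):=g_\lambda(C)+2\delta_\lambda(C)
$$
is the same for all facially simple $C\in\mathcal N$.
\end{lemma}

\begin{proof}
Let $N$ be the number of facial roots of $C$ in $D_\lambda$. Let $\tau$ be the sum of the signs of the real ones, and $\nu$ the sum of the signs of those in $\sigma(C,K)$. Then $\tau-\nu$ is the signed number of rejected roots in the disc, so
$$
g_\lambda(C)+2\delta_\lambda(C)=N-(\tau-\nu).
$$
We check that $N,\tau,\nu$ are constant.

No matrix in $\mathcal N$ has a facial root on $\partial D_\lambda$. Hence $N$ is constant. At a simple real root $\mu$, the sign of $\det(C_F-t\Id)$ passes from $\varepsilon(\mu)$ to $-\varepsilon(\mu)$. Therefore
$$
\tau=\frac12\sum_{F\in\Faces}
\Bigl(\sgn\det\bigl(C_F-(\lambda-r)\Id\bigr)
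-\sgn\det\bigl(C_F-(\lambda+r)\Id\bigr)\Bigr),
$$
which is also constant.

Put $W:=\{x\in X:|\langle Ax,x\rangle-\lambda|<r\}$. Let $M\in\mathcal N$, and let $x$ be a fixed point of $\Phi_M$. Its value $\langle Mx,x\rangle$ is within $r/2$ of a unique $\lambda'\in\Sigma$, and so $|\langle Ax,x\rangle-\lambda'|<r$. Thus $x\in W$ if $\lambda'=\lambda$, and $x\notin\overline W$ otherwise. Homotopy invariance shows that $\ind(\Phi_M,W)$ is constant on $\mathcal N$. For $M=C$, this index is $\nu$ by Lemma~\ref{lem:local-index}.
\end{proof}

To bound $\omega(\lambda)$ from below, we may now choose $C$ to suit the single value $\lambda$.

\begin{lemma}
\label{lem:positive}
For each $\lambda\in\sigma(A,K)$, some facially simple $C\in\mathcal N$ has $g_\lambda(C)\geq1$. In particular, $\omega(\lambda)\geq1$.
\end{lemma}

\begin{proof}
Let $F$ produce $\lambda$ through a unit vector $x$ with slack $w$. Choose $v\in K^*$ with $K\cap v^\perp=F$, and put
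$$
B:=A+s(x+v)x^\top,\qquad s>0.
$$
Then $Bx-(\lambda+s)x=w+sv$, so $F$ strictly produces $\lambda+s$ for $B$. Moreover, $B_F=A_F+sxx^\top$. In an orthonormal basis starting with $x$, the matrix $A_F$ is block triangular. Passing to $B_F$ replaces one copy of $\lambda$ by $\lambda+s$ and leaves the other eigenvalues unchanged. For small $s$, the production is therefore regular, $B\in\mathcal N$, and $\lambda+s\in D_\lambda$. Propositions~\ref{prop:persistence} and~\ref{prop:simple} provide $C$ near $B$.
\end{proof}

The following inequality contains Theorem~\ref{thm:faces}.

\begin{proposition}
\label{prop:nearby}
For every matrix $A$ and every facially simple $C$ sufficiently close to $A$,
$$
|\sigma(A,K)|\leq U(K)-\delta(C).
$$
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:multiplicity} and~\ref{lem:positive} give $g_\lambda(C)+\delta_\lambda(C)\geq1$ for every $\lambda\in\sigma(A,K)$. The discs $D_\lambda$ are disjoint. Summation and Theorem~\ref{thm:defect} yield
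$$
|\sigma(A,K)|\leq|\sigma(C,K)|+\delta(C)=U(K)-\delta(C).
$$
\end{proof}

In particular, if $A$ attains $U(K)$, then so does every nearby facially simple matrix.

\subsection{Cones with a given number of inequalities}

Among cones defined by $n$ inequalities, the bound is largest when the inequalities are independent.

\begin{corollary}
\label{cor:inequalities}
Let $n\geq1$, $m\geq0$, and $K=\{x\in\R^{n+m}:Gx\geq0\}$, where $G$ is any matrix with $n$ rows. Then $|\sigma(A,K)|\leq U_{n,m}$ for every $A$.
\end{corollary}

\begin{proof}
If $K$ is a subspace, then $|\sigma(A,K)|\leq n+m\leq U_{n,m}$. Otherwise, for each face $F$, choose a maximal independent set $I_F\subseteq\Ind_n$ among the rows of $G$ vanishing on $F$. The common kernel of these rows is $V_F$. Hence $F\mapsto I_F$ is injective, and
$$
U(K)=1+\sum_{F\in\Faces}\Bigl(n+m-|I_F|-\frac12\Bigr),
\qquad
U_{n,m}=1+\sum_{I\subseteq\Ind_n}\Bigl(n+m-|I|-\frac12\Bigr).
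$$
All terms of the second sum are positive, except for a single term $-1/2$ when $m=0$. Thus $U(K)\leq U_{n,m}+1/2$. Both $U(K)$ and $U_{n,m}$ are integers, so Theorem~\ref{thm:faces} gives the result.
\end{proof}

\begin{remark}
\label{rem:interval}
Let $I,L$ be disjoint index sets with $L\neq\varnothing$. A Pareto eigenvalue produced by a support between $I$ and $I\cup L$ is a mixed eigenvalue of the principal submatrix on $I\cup L$, the coordinates in $I$ being free. There are at most $U_{|L|,|I|}$ such values. For $|I|=|L|=2$, the bound is $11$, out of $2+3+3+4=12$ candidates. For generic matrices, this is the obstruction found in \cite{Adly2026b} by means of observability determinants.
\end{remark}

\section{Matrices with many eigenvalues}
\label{sec:construction}

In this section, $K=K_{n,m}$. We use the change of variable
$$
z=1+\frac1\lambda,
$$
which maps $\lambda\in(0,\infty)$ bijectively onto $z\in(1,\infty)$.

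\subsection{Rank-one perturbations of triangular matrices}

Let $a_1,\ldots,a_n\geq0$. Let $R_0,\ldots,R_n$ be real polynomials of degree at most $m$ such that
$$
\kappa:=\sum_{j=0}^nR_j(1)>0.
$$
For $J\subseteq\Ind_n$ and real $\lambda\notin\{0,a_1,\ldots,a_n\}$, put
\begin{equation}
\label{eq:h}
Y_j:=\prod_{i\in J,\ i\leq j}\Bigl(1+\frac1{\lambda-a_i}\Bigr)
\quad(0\leq j\leq n),
\qquad
h_J(\lambda):=\sum_{j=0}^nR_j(z)Y_j.
\end{equation}
All $2^n$ functions $h_J$ are realized by one matrix. Its free coordinates are arranged in the observer form of linear systems theory \cite{Kailath1980}.

\begin{lemma}
\label{lem:realization}
There is a matrix $A$ of order $n+m$ such that, for all such $J$ and $\lambda$,
\begin{equation}
\label{eq:characteristic}
\chi_J^A(\lambda)=\kappa^{-1}\lambda^m\,h_J(\lambda)\prod_{j\in J}(\lambda-a_j).
\end{equation}
If $h_J(\lambda)=0$, the eigenspace of $A_J$ is spanned by a single vector $(x,\xi)$, whose coordinates and slack satisfy
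\begin{equation}
\label{eq:eigenvector}
x_j=\frac{Y_{j-1}}{\lambda-a_j}\quad(j\in J),
\qquad
w_j=Y_{j-1}\quad(j\in\Ind_n\setminus J).
\end{equation}
If moreover $m\geq1$, this vector has
\begin{equation}
\label{eq:xi}
\xi_1=\kappa^{-1}\sum_{j=0}^nR_j(1)Y_j.
\end{equation}
\end{lemma}

\begin{proof}
Write
$$
\kappa^{-1}R_j(1+1/\lambda)=\sum_{i=0}^m\rho_{ij}\lambda^{-i},
$$
so that $\rho_{0j}=R_j(1)/\kappa$ and $\sum_j\rho_{0j}=1$. For $v=(x,\xi)\in\R^n\times\R^m$, set $\xi_{m+1}=0$ and define the linear forms
$$
t(v):=\xi_1-\sum_{j=1}^n\rho_{0j}(x_1+\cdots+x_j),
\qquad
y_j(v):=t(v)+x_1+\cdots+x_j\quad(0\leq j\leq n).
$$
Define $A$ by
$$
(Av)_j:=a_jx_j+y_{j-1}(v)\quad(1\leq j\leq n),
\qquad
(Av)_{n+i}:=\xi_{i+1}-\sum_{j=0}^n\rho_{ij}y_j(v)\quad(1\leq i\leq m).
$$
Collecting the terms in $t(v)$ gives $Av=Lv+t(v)u$ for a fixed vector $u$. In the order $x_1,\ldots,x_n,\xi_m,\ldots,\xi_1$, the matrix $L$ is triangular with diagonal $a_1,\ldots,a_n,0,\ldots,0$.

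Put $\hat v=(\hat x,\hat\xi):=(\lambda\Id-L_J)^{-1}\pi_Ju$. This vector solves the eigenvalue equations of $A_J$ with $t(v)$ replaced by $1$. Successive substitution gives
$$
1+\hat x_1+\cdots+\hat x_j=Y_j,
\qquad
\hat x_j=\frac{Y_{j-1}}{\lambda-a_j}\quad(j\in J),
\qquad
\hat\xi_1=-\sum_{i=1}^m\lambda^{-i}\sum_{j=0}^n\rho_{ij}Y_j.
$$
Consequently,
$$
t(\hat v)=\hat\xi_1-\sum_{j=0}^n\rho_{0j}(Y_j-1)=1-\kappa^{-1}h_J(\lambda).
$$
The rank-one determinant formula $\chi_J^A(\lambda)=\det(\lambda\Id-L_J)\,(1-t(\hat v))$ now gives \eqref{eq:characteristic}.

Every solution of $A_Jv=\lambda v$ satisfies $v=t(v)\hat v$. If $h_J(\lambda)=0$, then $t(\hat v)=1$, so $\hat v$ is nonzero and spans the eigenspace. In that case $y_j(\hat v)=Y_j$ for all $j$, which gives \eqref{eq:eigenvector} and \eqref{eq:xi}.
\end{proof}

Above $\max_ja_j$, the sign conditions hold automatically.

\begin{corollary}
\label{cor:realization}
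Suppose that $h_J$ changes sign at least $N_J$ times in $(\max_ja_j,\infty)$, for each $J\subseteq\Ind_n$. Every facially simple matrix sufficiently close to the matrix of Lemma~\ref{lem:realization} has at least $\sum_JN_J$ distinct $K_{n,m}$-eigenvalues.
\end{corollary}

\begin{proof}
For $\lambda>\max_ja_j$, all the numbers in \eqref{eq:eigenvector} are positive. Each sign change thus gives a production to which Proposition~\ref{prop:persistence} applies. The perturbed values on one face stay distinct, and facial simplicity separates the values on different faces.
\end{proof}

\subsection{Creating sign changes}

For a nonzero real polynomial $f$, let $Z(f)$ be the number of points of $(1,\infty)$ at which it changes sign. Define
$$
P(z):=\prod_{i=1}^m(i+1-z),
\qquad
Q_T(z):=\sum_{i=0}^m(-1)^iT^{-4^{-i}}z^{m-i}
\quad(T>1).
$$
Then $P(1)>0$ and $Z(P)=m$, while all coefficients of $Q_T$ tend to zero as $T\to\infty$. Creating roots by letting the monomials dominate in turn is the one-variable case of Viro's patchworking \cite{Viro2006}. The exponents $4^{-i}$ make the same polynomial $Q_T$ work for every shift $k$ below.

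\begin{lemma}
\label{lem:roots}
Let $f$ be a real polynomial of degree $e\geq m$ with $f(1)>0$. Let $k\geq0$ be an integer, let $\theta\in\{-1,1\}$, and put
$$
g(z):=f(z)+\theta z^{e-m+k}Q_T(z).
$$
For all sufficiently large $T$, we have $\deg g=e+k$, $g(1)>0$, and $Z(g)\geq Z(f)$. If $k\geq1$, we also have
$$
Z(g)\geq Z(f)+\min\{k-1,m\},
\qquad
(-1)^{Z(g)}=\theta.
$$
\end{lemma}

\begin{proof}
Choose $H>1$ larger than every real root of $f$. As $T\to\infty$, the coefficients of $g$ tend to those of $f$. For large $T$, the polynomial $g$ therefore has degree $e+k$, is positive at $1$, and has at least $Z(f)$ sign changes in $(1,H)$.

Assume $k\geq1$. The leading coefficient of $g$ has sign $\theta$, which gives the parity statement. For $0\leq i\leq\min\{k-1,m\}$, put $z_i:=T^{2\cdot4^{-i}}$. At $z_i$, the term of index $l$ in $z^{e-m+k}Q_T(z)$ has modulus $T^{E_l}$, where
$$
E_l=-4^{-l}+2\cdot4^{-i}(e+k-l).
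$$
For $l\neq i$,
$$
E_i-E_l=4^{-i}\bigl(4^{i-l}-1-2(i-l)\bigr)>0,
$$
since $4^h>1+2h$ for every nonzero integer $h$. Moreover, $f(z_i)=O(z_i^e)$, and
$$
E_i-2\cdot4^{-i}e=4^{-i}\bigl(2(k-i)-1\bigr)>0.
$$
The term of index $i$ thus dominates all the others, and $\sgn g(z_i)=\theta(-1)^i$ for large $T$. The points $z_0>z_1>\cdots$ eventually exceed $H$. They give $\min\{k-1,m\}$ further sign changes.
\end{proof}

\subsection{The basic family}

We treat the first $n-1$ constrained coordinates alike. The last one is coupled weakly to the others and supplies additional small eigenvalues.

\begin{proposition}
\label{prop:family}
Let $n\geq1$, $m\geq0$, and $\theta\in\{-1,1\}$. For large $T$, put
$$
f_k:=P+\theta z^kQ_T,
\qquad
s_k:=Z(f_k)
\qquad(0\leq k\leq n-1).
$$
There is a facially simple matrix $C$ such that
\begin{equation}
\label{eq:count}
|\sigma(C,K_{n,m})|\geq
\sum_{k=0}^{n-1}\binom{n-1}{k}
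\Bigl(2s_k+\indic_{\{(-1)^{s_k}=\theta\}}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Fix $T$ so large that Lemma~\ref{lem:roots} applies to $f=P$ for all $0\leq k\leq n-1$. Choose $a>0$ so small that $1+1/(2a)$ exceeds every real root of every $f_k$. Take
$$
a_1=\cdots=a_{n-1}=0,\qquad a_n=a.
$$
For $\eta>0$, define the polynomials $R_j$ by the formal identity
\begin{equation}
\label{eq:choice}
\sum_{j=0}^nR_jY_j
=PY_0+\theta Q_TY_{n-1}-\theta\eta\,(z-1)^m(Y_n-Y_{n-1}).
\end{equation}
Then $\kappa=f_0(1)>0$. If $J\subseteq\Ind_{n-1}$ has size $k$, formula \eqref{eq:h} becomes
$$
h_J(\lambda)=f_k(z),
\qquad
h_{J\cup\{n\}}(\lambda)=f_k(z)-\theta\eta\,\frac{(z-1)^mz^k}{\lambda-a}.
$$
The first function has $s_k$ sign changes in $(2a,\infty)$, and its sign at $\lambda=2a$ is $(-1)^{s_k}$. For small $\eta$, the second function has at least as many sign changes there and the same sign at $2a$. As $\lambda\downarrow a$, its sign is $-\theta$. If $(-1)^{s_k}=\theta$, it has a further sign change in $(a,2a)$. Corollary~\ref{cor:realization} gives \eqref{eq:count}.
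\end{proof}

\section{Proof of the main theorems}
\label{sec:proofs}

The basic family provides at least $U_{n,m}-1$ values, and the defect formula supplies the last one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are given by Corollary~\ref{cor:inequalities}. For the lower bound, apply Proposition~\ref{prop:family} with $\theta=-1$. Let $o_k$ be the largest odd integer not exceeding $m+k$. Then
$$
2o_k+1=2(m+k)-(-1)^{m+k}.
$$
We claim that, for $0\leq k\leq m+2$, the factor multiplying $\binom{n-1}{k}$ in \eqref{eq:count} is at least $2o_k+1$.

For $k\geq1$, Lemma~\ref{lem:roots} shows that $s_k$ is odd and that
$$
s_k\geq m+\min\{k-1,m\}.
$$
If $k\leq m+1$, then $s_k\geq m+k-1$, and oddness gives $s_k\geq o_k$. If $k=m+2$, then $s_k\geq2m$, and oddness gives $s_k\geq2m+1=o_k$. For $k=0$, we have $s_0=m$. The factor is then $2m+1$ for odd $m$ and $2m$ for even $m$. This proves the claim.

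Since $n-1\leq m+2$, the claim covers every term of \eqref{eq:count}. For $n\geq2$, the alternating binomial sum vanishes, and
$$
|\sigma(C,K_{n,m})|
\geq\sum_{k=0}^{n-1}\binom{n-1}{k}\bigl(2(m+k)-(-1)^{m+k}\bigr)
=(2m+n-1)2^{n-1}
=U_{n,m}-1.
$$
For $n=1$, the single term of \eqref{eq:count} is at least $2m=U_{1,m}-1$.

By Theorem~\ref{thm:defect}, the number $U_{n,m}-|\sigma(C,K_{n,m})|$ is even and nonnegative. It is at most $1$, so it is zero. By Propositions~\ref{prop:persistence} and~\ref{prop:simple}, every matrix near $C$ also has exactly $U_{n,m}$ values, all regular.
\end{proof}

For the orthant, we must also make the free coordinates positive in all these eigenvectors at once.

\begin{proof}[Proof of Theorem~\ref{thm:pareto}]
We may take $I=\{n+1,\ldots,n+m\}$. The upper bound is Remark~\ref{rem:interval}.

For the lower bound, use the matrix defined by \eqref{eq:choice} with $\theta=(-1)^m$. Here $k\leq n-1\leq m+1$. Lemma~\ref{lem:roots} and $s_0=m$ give $s_k\equiv m\pmod2$ and $s_k\geq m+k-1$. Hence $s_k\geq m+2\lfloor k/2\rfloor$, and the factor in \eqref{eq:count} is
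$$
2s_k+1\geq2(m+k)+(-1)^k.
$$
The construction therefore gives at least $U_{n,m}$ productions with $\lambda>a$ if $n=1$, and at least $U_{n,m}-1$ if $n\geq2$. Since $m\geq1$, formulas \eqref{eq:xi} and \eqref{eq:choice} give
\begin{equation}
\label{eq:xi-family}
\kappa\xi_1=P(1)+\theta Q_T(1)Y_{n-1},
\qquad
\theta Q_T(1)\sim T^{-4^{-m}}\quad(T\to\infty).
\end{equation}
For large $T$, all these productions have $\xi_1>0$.

For $n\geq2$, we find one more production on $J=\{1\}$. The polynomial $\theta f_1$ begins with
$$
T^{-1}z^{m+1}+(1-T^{-1/4})z^m.
$$
As $T\to\infty$, exactly $m$ of its roots converge to the roots of $P$. The sum of the roots shows that the remaining root $z_-$ satisfies $z_-\sim-T$. It is real and simple, and corresponds to $\lambda_-=1/(z_--1)<0$. The vector of Lemma~\ref{lem:realization} has
$$
x_1=z_--1<0,
\qquad
w_j=z_-<0\quad(2\leq j\leq n).
$$
Since $Y_{n-1}=z_-$ and $4^{-m}<1$, formula \eqref{eq:xi-family} gives $\xi_1<0$ for large $T$. The opposite vector thus gives a regular production with $\xi_1>0$.

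By Propositions~\ref{prop:persistence} and~\ref{prop:simple}, a nearby facially simple matrix $C$ has $U_{n,m}$ distinct values, all produced by vectors with $\xi_1>0$. Define the invertible map
$$
S(x,\xi):=(x,\ \xi_1,\ \xi_2+M\xi_1,\ \ldots,\ \xi_m+M\xi_1).
$$
For large $M$, it makes the last $m$ coordinates of these finitely many vectors positive. It fixes their slacks, whose last $m$ coordinates vanish. Hence all $U_{n,m}$ values are Pareto eigenvalues of $SCS^{-1}$, with supports containing $I$.
\end{proof}

\section{Estimates with fewer free coordinates}
\label{sec:outside}

The upper bound remains close to the capacity when $m$ is proportional to $n$.

\begin{proposition}
\label{prop:outside}
Let $n\geq1$ and $m\geq0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $m\geq(\frac12+\alpha)n$ with $\alpha>0$, then
$$
U_{n,m}-1-n2^ne^{-2\alpha^2n}\leq c_{n,m}\leq U_{n,m}.
$$
\item With $b=\lceil n/(m+1)\rceil$, we always have
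$$
(n+2m-b)2^{n-1}\leq c_{n,m}\leq(n+2m-1)2^{n-1}+1.
$$
\end{enumerate}
\end{proposition}

\begin{proof}
Only the lower bounds need proof. For (i), use \eqref{eq:count} with $\theta=-1$, as in the proof of Theorem~\ref{thm:main}. When $k>m+2$, the number $s_k$ is still odd and at least $2m+1$. The corresponding factor falls short of $2o_k+1$ by at most $2n$. By Hoeffding's inequality, at most $2^{n-1}e^{-2\alpha^2n}$ subsets of $\Ind_{n-1}$ have such a size.

For (ii), split $\Ind_n$ into $b$ nonempty intervals of length at most $m+1$, ending at $j_1<\cdots<j_b$. Take all $a_j=0$, put $R_0=P$ and $R_{j_\ell}=-Q_{T_\ell}$, and let the other $R_j$ vanish. If $J$ has $k_\ell$ elements in the $\ell$th interval, then $h_J=g_b$, where
$$
g_0=P,
\qquad
g_\ell=g_{\ell-1}-z^{k_1+\cdots+k_\ell}Q_{T_\ell}.
$$
Choose $T_1,\ldots,T_b$ successively so that Lemma~\ref{lem:roots} applies at each step for all $J$. Then $\deg g_\ell=m+k_1+\cdots+k_\ell$, $\kappa=g_b(1)>0$, and
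$$
Z(g_\ell)\geq Z(g_{\ell-1})+k_\ell-\indic_{\{Z(g_{\ell-1})+k_\ell\text{ is even}\}}.
$$
Once the earlier intervals are fixed, the indicator equals $1$ for half of the subsets of the $\ell$th interval. The average of $Z(g_b)$ over $J$ is therefore at least $m+n/2-b/2$. Apply Corollary~\ref{cor:realization}.
\end{proof}

Without free coordinates, the order-four obstruction propagates to all higher orders.

\begin{proposition}
\label{prop:orthant}
For $n\geq4$,
$$
c_n\leq(n-1)2^{n-1}+1-\binom n2+\Bigl\lfloor\frac{n^2}{3}\Bigr\rfloor.
$$
Consequently, $c_n=U_{n,0}$ if and only if $n\leq3$.
\end{proposition}

\begin{proof}
Let $C$ be facially simple for $\R_+^n$. Each principal submatrix of order four is facially simple and has at most $23<U_{4,0}$ Pareto eigenvalues by \cite[Theorem~1.1]{Adly2026b}. By Theorem~\ref{thm:defect}, it has a defect on some support $J$. We have $|J|\geq2$, since the root on a singleton is real and has sign $+1$. This is also a defect of $C$: the roots and their signs depend only on $C_J$, and a rejected root remains rejected when slack inequalities are added.

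For each defect of $C$, choose one pair inside its support. Every set of four indices contains a chosen pair. By Tur\'an's theorem, at most $\lfloor n^2/3\rfloor$ pairs are not chosen. Thus $\delta(C)\geq\binom n2-\lfloor n^2/3\rfloor>0$, and Proposition~\ref{prop:nearby} gives the bound for all matrices. Equality $c_n=U_{n,0}$ for $n\leq3$ is part of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and outlook}
\label{sec:conclusion}

For a polyhedral cone other than a subspace, the fixed point index lowers the facial root count by $|\Faces|/2-1$, and this loss persists for degenerate matrices. For $\R_+^n\times\R^m$ with $1\leq n\leq m+3$, no further loss is forced:
$$
c_{n,m}=(n+2m-1)2^{n-1}+1.
$$
Throughout this range, the capacity is odd and is attained by regular spectra.

Two questions are not settled here. We do not know whether the range $n\leq m+3$ is optimal when $m\geq1$. We also do not determine $c_n$ for $n\geq5$. By Theorem~\ref{thm:defect}, the regular version of that problem asks for the least number of defects of a facially simple matrix. Theorem~\ref{thm:pareto} shows that the supports containing a fixed half of the indices cannot force any further loss on their own, so an additional obstruction must involve other supports.

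\begin{thebibliography}{99}

\bibitem{Adly2026a}
S.~Adly, \emph{Support profiles of full-capacity Pareto spectra of order three}, arXiv:2607.23320, 2026.

\bibitem{Adly2026b}
S.~Adly, \emph{The maximum number of Pareto eigenvalues of a real matrix of order four is 23}, arXiv:2607.29580, 2026.

\bibitem{AdlyRammal2013}
S.~Adly and H.~Rammal, \emph{A new method for solving Pareto eigenvalue complementarity problems}, Comput. Optim. Appl. 55 (2013).

\bibitem{AdlySeeger2011}
S.~Adly and A.~Seeger, \emph{A nonsmooth algorithm for cone-constrained eigenvalue problems}, Comput. Optim. Appl. 49 (2011).

\bibitem{BaillonSeeger2020}
J.-B.~Baillon and A.~Seeger, \emph{New results on Pareto spectra}, Linear Algebra Appl. 588 (2020).

\bibitem{BaillonSeeger2021}
J.-B.~Baillon and A.~Seeger, \emph{On the maximal number of Pareto eigenvalues in a matrix of given order}, Linear Multilinear Algebra 69 (2021).

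\bibitem{GranasDugundji2003}
A.~Granas and J.~Dugundji, \emph{Fixed Point Theory}, Springer, 2003.

\bibitem{Kailath1980}
T.~Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.

\bibitem{Kielstra2023}
Kielstra, doctoral thesis, 2023, Definition~3.5.1 and Corollary~6.1.7, as cited in \cite{Adly2026b}.

\bibitem{PintoEtAl2004}
A.~Pinto da Costa, J.~A.~C.~Martins, I.~N.~Figueiredo, and J.~J.~J\'udice, \emph{The directional instability problem in systems with frictional contacts}, Comput. Methods Appl. Mech. Engrg. 193 (2004).

\bibitem{Seeger1999}
A.~Seeger, \emph{Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions}, Linear Algebra Appl. 292 (1999).

\bibitem{SeegerTorki2003}
A.~Seeger and M.~Torki, \emph{On eigenvalues induced by a cone constraint}, Linear Algebra Appl. 372 (2003).

\bibitem{SeegerVicente2011}
A.~Seeger and J.~Vicente-P\'erez, \emph{On cardinality of Pareto spectra}, Electron. J. Linear Algebra 22 (2011).

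\bibitem{Viro2006}
O.~Viro, \emph{Patchworking real algebraic varieties}, arXiv:math/0611382, 2006.

\bibitem{Ziegler1995}
G.~M.~Ziegler, \emph{Lectures on Polytopes}, Springer, 1995.

\end{thebibliography}

\end{document}
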